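# Non-zero-sum linear-quadratic differential games with payoff-irrelevant Markovian jumps in infinite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether a Markov chain that appears in no coefficient can change the closed-loop Nash equilibria of an infinite-horizon linear-quadratic (LQ, for short) game with Markovian jumps. We consider $N$ players with one scalar control each, an invertible $N\times N$ input matrix and diagonal control weights. For two players, suppose that in every regime the product of the cross weights exceeds nine times the product of the own weights. Then a sufficiently fast symmetric two-state chain makes the game closed-loop solvable, whatever the other coefficients are. As its rate grows, every admissible control is a limit of equilibrium outcomes. The constant nine is sharp, even if all finite irreducible chains are allowed. When $N$ exceeds an absolute constant, the same existence and approximation results hold with no cross weights at all, for a finite chain whose rates are adjusted to the game. Two examples illustrate the results.

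## 1. Introduction

Let $(\Omega,\mathcal F,\mathbb P)$ carry an irreducible continuous-time Markov chain $\alpha$ with finite state space $\mathcal S$ and generator $\Pi$. A *signal* is a second finite irreducible chain $\gamma$, independent of $\alpha$. The initial states of both chains are fixed arbitrarily, and $\Lambda$ denotes the generator of $(\alpha,\gamma)$. We write $L^2$ for the processes that are progressively measurable in the augmented filtration of $(\alpha,\gamma)$ and satisfy $\|\varphi\|^2\triangleq\mathbb E\int_0^\infty|\varphi|^2dt<\infty$. Those adapted to $\alpha$ alone form $L^2_\alpha$. The standard basis of $\mathbb R^N$ is $e_1,\dots,e_N$, and $\mathbb S^N$ is the space of symmetric matrices.

We consider the state equation
$$\dot X=A(\alpha)X+B(\alpha)u+b,\qquad X(0)=x\in\mathbb R^N. \tag{1}$$
Player $k\in\{1,\dots,N\}$ chooses the $k$-th coordinate of $u$ and minimizes
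$$J_k=\mathbb E\int_0^\infty\Big[\langle Q^k(\alpha)X,X\rangle+2\langle S^k(\alpha)X,u\rangle+\langle R^k(\alpha)u,u\rangle+2\langle q^k,X\rangle+2\langle\rho^k,u\rangle\Big]dt. \tag{2}$$
Here $b,q^k,\rho^k\in L^2_\alpha$, and $Q^k(i)\in\mathbb S^N$ may be indefinite. The following assumption is in force throughout.

**(H)** For each $i\in\mathcal S$, $B(i)\in\mathbb R^{N\times N}$ is invertible and $R^k(i)=\operatorname{diag}(r_{k1}(i),\dots,r_{kN}(i))$. The own weights $r_{kk}(i)$ are positive, and the cross weights $r_{kl}(i)$, $l\ne k$, are nonnegative.

The signal does not enter (1) or (2), but the players observe it. We usually omit the arguments $\alpha$ and $\gamma$. A matrix function $\Theta$ of $(\alpha,\gamma)$ is a *stabilizer* if $A_\Theta\triangleq A+B\Theta$ satisfies
$$\Lambda\Sigma+\Sigma A_\Theta+A_\Theta^\top\Sigma<0 \tag{3}$$
for some positive-definite matrix function $\Sigma$.

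**Problem (S-GLQ).** Given a signal, find a stabilizer $\Theta$ and a process $\nu\in L^2$ with the following property. For every $x$ and $k$, if the other players use their rows of $u=\Theta X+\nu$, then the $k$-th row minimizes $J_k$ among all $u_k\in L^2$ for which $X\in L^2$.

Such a pair is a *closed-loop Nash equilibrium*, or simply an *equilibrium*.

Feedback equilibria of LQ games are a classical subject; see Engwerda [5] and Sun and Yong [10]. For infinite-horizon games with Markovian jumps, Zhu et al. [15] treated the homogeneous case. Wu, Li and Zhang [13] characterized the equilibria of the inhomogeneous two-person game by coupled algebraic Riccati equations (CAREs, for short) and linear backward stochastic differential equations (BSDEs, for short). Wu et al. [14] extended this to diffusions and indefinite weights. Our notion of equilibrium is theirs, applied to the chain $(\alpha,\gamma)$. In these characterizations the gains may depend on the chain even when no coefficient does. It is therefore natural to ask what such an irrelevant chain can achieve.

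In economics this is the sunspot question of Cass and Shell [3]. Public randomization is known to give existence in other classes of games [7, 9], and sunspot solutions of linear Markov-switching models are studied in [2, 6]. In differential games, large equilibrium sets have been obtained from strategies that remember deviations [11] and from nonlinear or discontinuous feedback [8, 12]. Neither device is available here: the strategies are affine in the current state and keep no record of past states or actions. To our knowledge, the sunspot question has not been studied for this class.

Our answer has three parts.

1. For $N=2$ and $r_{12}r_{21}>9r_{11}r_{22}$, a fast two-state signal gives an equilibrium for all values of the other coefficients. As the rate grows, equilibrium outcomes approximate every admissible control (Theorem 4.1).
2. The constant nine cannot be lowered by any choice of signal. For constant positive weights at or below the threshold, and also for zero cross weights, a simple two-person game has exactly one equilibrium under every signal (Theorem 4.2).
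3. With sufficiently many players, the conclusions of part 1 hold for a suitable finite signal even when all cross weights vanish (Theorem 5.1). This covers the standard model in which each player steers one coordinate and pays only for their own control. We do not determine the smallest sufficient number of players.

Section 2 collects two estimates and a verification result. Section 3 reduces the problem to an algebraic system that involves only $B$ and the $R^k$. Sections 4 and 5 study that system for two players and for many players. Section 6 contains examples.

## 2. Preliminary results

Part (i) of the next lemma is the standard stability estimate, as in [13, Section 2]. Part (ii) concerns the BSDE of [13] under the opposite Lyapunov inequality.

**Lemma 2.1.** *Let $c>0$, and let $\Sigma>0$, $H>0$ and $G$ be matrix functions of $(\alpha,\gamma)$.*

*(i) If $\Lambda\Sigma+\Sigma A_\Theta+A_\Theta^\top\Sigma\le-cI$ and $f\in L^2$, then the solution of $\dot X=A_\Theta X+f$ is in $L^2$. If $X(0)=0$, then $\|X\|\le 2c^{-1}\max|\Sigma|\,\|f\|$.*

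*(ii) If $\Lambda H+GH+HG^\top\ge cI$ and $\varphi\in L^2$, then*
$$d\eta=-(G\eta+\varphi)dt+d\mathcal M$$
*has a solution in which $\mathcal M$ is a square-integrable martingale and $\|\eta\|\le2c^{-1}\max|H|\,\|\varphi\|$.*

**Proof.** Part (i) follows from Itô's rule for $\langle\Sigma X,X\rangle$ and the Cauchy–Schwarz inequality. For (ii), solve the forward equation
$$H\dot\zeta=-(\Lambda H+GH)\zeta-\varphi,\qquad\zeta(0)=0.$$
Itô's rule gives
$$0\le\mathbb E\langle H\zeta,\zeta\rangle(T)\le\mathbb E\int_0^T\big(-c|\zeta|^2-2\langle\varphi,\zeta\rangle\big)dt,$$
so $\|\zeta\|\le2c^{-1}\|\varphi\|$. The process $\eta=H\zeta$ has drift $(\Lambda H)\zeta+H\dot\zeta=-G\eta-\varphi$. Its martingale part is the integral of $\zeta$ against the compensated jumps of $H$, which is square-integrable. ∎

For a stabilizer $\Theta$, let $P_k$ be the unique solution of the Lyapunov equation
$$\Lambda P_k+P_kA_\Theta+A_\Theta^\top P_k+Q^k+(S^k)^\top\Theta+\Theta^\top S^k+\Theta^\top R^k\Theta=0, \tag{4}$$
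and set $Z_k\triangleq B^\top P_k+S^k+R^k\Theta$. The CAREs consist of (4) and
$$e_k^\top Z_k=0,\qquad k=1,\dots,N. \tag{5}$$
For two players the following result is contained in [13, 14]. We prove it for general $N$.

**Proposition 2.2.** *Every equilibrium satisfies (5). Conversely, let a stabilizer $\Theta$ satisfy (5). Suppose that $\nu,\eta_k\in L^2$ and square-integrable martingales $\mathcal M_k$ satisfy*
$$\begin{aligned}&d\eta_k=-\big[A_\Theta^\top\eta_k+Z_k^\top\nu+P_kb+\Theta^\top\rho^k+q^k\big]dt+d\mathcal M_k,\\&e_k^\top(B^\top\eta_k+R^k\nu+\rho^k)=0\end{aligned} \tag{6}$$
*for all $k$. Then $(\Theta,\nu)$ is an equilibrium.*

**Proof.** Put $f_k=P_kb+\Theta^\top\rho^k+q^k$. By (4) and Itô's rule, the cost of $u=\Theta X+\nu$ is
$$J_k=\langle P_kx,x\rangle+\mathbb E\int_0^\infty\big[2\langle Z_kX+\rho^k,\nu\rangle+\langle R^k\nu,\nu\rangle+2\langle f_k,X\rangle\big]dt.$$
By Lemma 2.1(i), the admissible deviations of Player $k$ are exactly the replacements of $\nu$ by $\nu+we_k$ with $w\in L^2$. The state then changes by $\xi$, where $\dot\xi=A_\Theta\xi+wBe_k$ and $\xi(0)=0$. The cost changes by
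$$\mathbb E\int_0^\infty\Big[r_{kk}w^2+2w\,e_k^\top\big(Z_k(X+\xi)+R^k\nu+\rho^k\big)+2\langle Z_k^\top\nu+f_k,\xi\rangle\Big]dt. \tag{7}$$

At an equilibrium, (7) is nonnegative and affine in $x$, so it does not depend on $x$. Since $w$ is arbitrary, $e_k^\top Z_k$ annihilates the fundamental matrix of $A_\Theta$. That matrix is invertible and $(\alpha,\gamma)$ is irreducible, so (5) follows.

Conversely, Itô's rule for $\langle\eta_k,\xi\rangle$ gives
$$\mathbb E\int_0^\infty\langle Z_k^\top\nu+f_k,\xi\rangle dt=\mathbb E\int_0^\infty w\,e_k^\top B^\top\eta_k\,dt.$$
Under (5) and (6), expression (7) therefore equals $\mathbb E\int_0^\infty r_{kk}w^2dt\ge0$. ∎

## 3. Equilibria with large gains

Call $\bar u\in L^2_\alpha$ *admissible* for $x$ if its state $\bar X$ is in $L^2_\alpha$. Such controls exist; one is generated by $u=-B^{-1}((A+I)X+b)$.

**Definition 3.1.** The game has the *folk property* along a family of signals indexed by $\lambda$ if, for all large $\lambda$, there is a stabilizer $\Theta^\lambda$ with the following property. For every $x$ and every admissible $\bar u$, there are equilibria $(\Theta^\lambda,\nu^\lambda)$ whose control and state from $x$ satisfy
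$$\|u^\lambda-\bar u\|+\|X^\lambda-\bar X\|\to0\qquad\text{as }\lambda\to\infty.$$

This property includes the existence of an equilibrium, and it implies convergence of all the costs. No individual rationality condition is placed on $\bar u$. The offset $\nu^\lambda$ may depend on $(x,\bar u)$ and on the history of the two chains.

Fix a regime $i$ and let $\mathbb X=(\mathbb S^N)^N$. For $p=(p_1,\dots,p_N)\in\mathbb X$, define
$$\theta(p)=-\sum_kr_{kk}^{-1}e_ke_k^\top B^\top p_k,\qquad F_k(p)=p_kB\theta(p)+\theta(p)^\top B^\top p_k+\theta(p)^\top R^k\theta(p).$$
For $\eta\in(\mathbb R^N)^N$, define $\theta(\eta)$ by the same formula, and define the $N^2\times N^2$ matrix $G(p)$ by
$$(G(p)\eta)_k=\theta(p)^\top B^\top\eta_k+\big(p_kB+\theta(p)^\top R^k\big)\theta(\eta).$$
If $p$ is stacked as an $N^2\times N$ matrix, then
$$G(p)p=F(p). \tag{8}$$

Let the signal have generator $\lambda L$, so that $\Lambda=\Pi+\lambda L$. Eliminate $\Theta$ by (5), substitute $P=\lambda p$ in (4), and divide by $\lambda^2$. The CAREs become
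$$F(p)+Lp+\lambda^{-1}E(p,\lambda^{-1})=0, \tag{9}$$
where $E$ is a polynomial that does not involve $L$. The data $A,Q^k,S^k,\Pi$ appear only in $E$.

**Definition 3.2.** Fix a regime, and let $L$ be an irreducible generator on a finite set $\mathcal T$. A map $p:\mathcal T\to\mathbb X$ is *self-sustaining* for $L$ if $F(p)+Lp=0$ and there are positive-definite matrix functions $\Sigma,H$ on $\mathcal T$ with
$$L\Sigma+\Sigma B\theta(p)+\theta(p)^\top B^\top\Sigma<0, \tag{10}$$
$$LH+G(p)H+HG(p)^\top>0. \tag{11}$$

**Remark 3.3.** This notion is preserved by $(p,L)\mapsto(tp,tL)$ for $t>0$. It is also preserved by linear changes of the state, rescalings of the individual controls, and multiplication of each cost by a positive constant, since these conjugate $F$, $B\theta$ and $G$. In each regime we may thus take $B=I$ and $r_{kk}=1$. For two players with positive cross weights, we may also take both cross weights equal to
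$$r=\Big(\frac{r_{12}r_{21}}{r_{11}r_{22}}\Big)^{1/2}.$$

The identity (8) gives a convenient test for (11).

**Lemma 3.4.** *Let $F(p)+Lp=0$, and set*
$$\Gamma(j)=\sum_{j'\ne j}L_{jj'}\,\big(p(j')-p(j)\big)\big(p(j')-p(j)\big)^\top.$$
*If the pair $(G(p(j)),\Gamma(j))$ is controllable for every $j$, then (11) has a solution $H>0$.*

**Proof.** Denote the left-hand side of (11) by $\mathcal LH$. By (8), $G(p)p=-Lp$, so $\mathcal L(pp^\top)=\Gamma$. The off-diagonal part of $L$ preserves positive semidefiniteness. Hence
$$(e^{t\mathcal L}\Gamma)(j)\ge e^{tL_{jj}}\,e^{tG(p(j))}\,\Gamma(j)\,e^{tG(p(j))^\top}.$$
Controllability gives $\int_0^te^{s\mathcal L}\Gamma\,ds>0$ for $t>0$. Consequently
$$e^{t\mathcal L}(pp^\top)=pp^\top+\int_0^te^{s\mathcal L}\Gamma\,ds>0.$$
Thus $H=\int_0^1e^{t\mathcal L}(pp^\top)dt$ is positive definite, and $\mathcal LH=\int_0^1e^{t\mathcal L}\Gamma\,dt>0$. ∎

**Theorem 3.5.** *For each regime $i$, let $p(i,\cdot)$ be self-sustaining for a common generator $L$. Suppose that for large $\lambda$ there are generators $L^\lambda\to L$ and functions $p^\lambda\to p$ that solve (9). Then the game has the folk property along the signals with generators $\lambda L^\lambda$.*

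**Proof.** Let $P=\lambda p^\lambda$, define $\Theta=\Theta^\lambda$ by (5), and set $(G_\lambda\eta)_k=A_\Theta^\top\eta_k+Z_k^\top\theta(\eta)$. Then
$$\Lambda/\lambda\to L,\qquad A_\Theta/\lambda\to B\theta(p),\qquad G_\lambda/\lambda\to G(p).$$
By (10) and (11), there is $c>0$ such that, for large $\lambda$,
$$\Lambda\Sigma+\Sigma A_\Theta+A_\Theta^\top\Sigma\le-c\lambda I,\qquad\Lambda H+G_\lambda H+HG_\lambda^\top\ge c\lambda I. \tag{12}$$
In particular, $\Theta$ is a stabilizer.

Fix $x$ and $\bar u$, and pass to the variables $X-\bar X$ and $u-\bar u$. This removes $b$, replaces $q^k,\rho^k$ by other elements of $L^2_\alpha$, and adds constants to the costs. It preserves the class of strategies and their gains. We may therefore assume $x=0$, $b=0$ and $\bar u=0$.

Let $y_k$ solve
$$\dot y_k=-\lambda\big(y_k+B^{-\top}\rho^k\big),\qquad y_k(0)=0.$$
Convolution with $\lambda e^{-\lambda t}$ is an approximate identity in $L^2_\alpha$. Hence $\hat\rho^k\triangleq B^\top y_k+\rho^k$ tends to zero, $\|y_k\|$ is bounded, and $\|\dot y_k\|=o(\lambda)$.

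Put $\hat\nu=-\sum_kr_{kk}^{-1}e_ke_k^\top\hat\rho^k$. With $\eta=y+\tilde\eta$ and $\nu=\theta(\tilde\eta)+\hat\nu$, system (6) reduces to
$$d\tilde\eta=-(G_\lambda\tilde\eta+\varphi)dt+d\mathcal M,\qquad\varphi_k=\dot y_k+A^\top y_k+\Theta^\top\hat\rho^k+Z_k^\top\hat\nu+q^k.$$
Since $\Theta$ and $Z_k$ are $O(\lambda)$, we have $\|\varphi\|=o(\lambda)$. By (12) and Lemma 2.1(ii), there is a solution with $\|\tilde\eta\|\to0$. Proposition 2.2 shows that $(\Theta,\nu)$ is an equilibrium, and $\|\nu\|\to0$. Finally, Lemma 2.1(i) gives $\|X\|=o(1/\lambda)$, so $\|\Theta X+\nu\|\to0$. ∎

## 4. The two-person game

**Theorem 4.1.** *Let $N=2$, let (H) hold, and suppose that*
$$r_{12}(i)r_{21}(i)>9\,r_{11}(i)r_{22}(i)\qquad\text{for all }i\in\mathcal S.$$
*Then the game has the folk property along the signals on $\{-1,1\}$ that change sign at rate $\lambda$.*

**Proof.** Fix a regime and normalize it as in Remark 3.3, so that $r>3$. Write
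$$p_1=\begin{pmatrix}a_1&\beta_1\\\beta_1&c_1\end{pmatrix},\qquad p_2=\begin{pmatrix}c_2&\beta_2\\\beta_2&a_2\end{pmatrix}.$$
The $a_1$, $\beta_1$ and $c_1$ components of $F$ are
$$-a_1^2-2\beta_1\beta_2+r\beta_2^2,\qquad-(a_1+a_2)\beta_1+(ra_2-c_1)\beta_2,\qquad-\beta_1^2-2c_1a_2+ra_2^2. \tag{13}$$
The other three are obtained by exchanging the indices. Set
$$\beta=(r-2)^{-1/2},\qquad h=\frac{(r-1)^2}{2(r-2)},\qquad\kappa=h-2=\frac{(r-3)^2}{2(r-2)}>0.$$
In signal state $\pm1$, take $a_k=1$, $\beta_k=\pm\beta$ and $c_k=r-h$. The expressions (13) equal $0,\pm\kappa\beta,0$. Hence $F(p)+Lp=0$ when $L$ changes the sign at rate $\kappa/2$.

Since $\beta<1$, the matrix $\theta(p)$ is symmetric and negative definite, so (10) holds with $\Sigma=I$. In Lemma 3.4, the range of $\Gamma$ is $\{(w,w):w\in\mathbb R^2\}$. For $\eta=(w,w)$,
$$(G\eta)_2-(G\eta)_1=\begin{pmatrix}h&\pm(r-1)\beta\\\pm(r-1)\beta&h\end{pmatrix}\begin{pmatrix}1&0\\0&-1\end{pmatrix}w.$$
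The first factor has determinant $h^2-2h>0$, so $(G,\Gamma)$ is controllable. Thus $p$ is self-sustaining.

Next we linearize $F(p)+Lp$. In state $+1$, the derivative of $F$ acts on perturbations of $(a_k,\beta_k,c_k)$ that are equal, respectively opposite, for the two players by
$$D_+=\begin{pmatrix}-2&2(r-2)\beta&0\\(r-2)\beta&h-2&-\beta\\2h&-2\beta&-2\end{pmatrix},\qquad D_-=\begin{pmatrix}-2&-2r\beta&0\\-r\beta&-h-2&-\beta\\-2h&-2\beta&-2\end{pmatrix}.$$
The system is invariant under exchanging the signal states and reversing the signs of $\beta_1,\beta_2$. On perturbations that are even or odd under this symmetry, $L$ acts as $-K_1$ or $-K_2$ respectively, where $K_1=\operatorname{diag}(0,\kappa,0)$ and $K_2=\operatorname{diag}(\kappa,0,\kappa)$. The linearization therefore has four blocks, with determinants
$$\begin{aligned}\det(D_+-K_1)&=4\kappa,&\det(D_+-K_2)&=h(h+4)\kappa,\\\det(D_--K_1)&=-\frac{4r\kappa}{r-2},&\det(D_--K_2)&=-h^2\kappa.\end{aligned}$$
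None of them vanishes.

Rescale $p$ in each regime so that the rate of $L$ is one. At $\lambda^{-1}=0$, the regimes in (9) decouple and the derivative in $p$ is invertible. The implicit function theorem gives solutions $p^\lambda\to p$ with $L^\lambda=L$, and Theorem 3.5 applies. ∎

The next result shows that the constant nine is sharp.

**Theorem 4.2.** *Let $N=2$, and let $B,R^1,R^2$ be constant and satisfy (H). Suppose that the cross weights are both zero, or both positive with $r_{12}r_{21}\le9r_{11}r_{22}$. Let $A=-I$, and let $Q^k,S^k,b,q^k,\rho^k$ vanish. Then, for every signal, the only equilibrium is $(\Theta,\nu)=(0,0)$.*

**Proof.** The pair $(0,0)$ is clearly an equilibrium. Normalize the game, so that $0\le r\le3$, and let $(\Theta,\nu)$ be any equilibrium. Let $W_k\ge0$ solve
$$\Lambda W_k+W_kA_\Theta+A_\Theta^\top W_k+\Theta^\top e_ke_k^\top\Theta=0.$$
Then $P_1=W_1+rW_2$ and $P_2=rW_1+W_2$, and $\Theta=\theta(P)$ by Proposition 2.2. Write
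$$W_1=\begin{pmatrix}w_1&y_1\\y_1&z_1\end{pmatrix},\qquad W_2=\begin{pmatrix}z_2&y_2\\y_2&w_2\end{pmatrix}.$$
Substitution gives
$$\begin{aligned}(2-\Lambda)w_1&=r^2z_2^2-w_1^2-2y_1y_2-2ry_1^2,\\(2-\Lambda)y_1&=(r^2z_2-z_1)y_2-(w_1+w_2+2rz_1)y_1,\\(2-\Lambda)z_1&=r^2y_2^2-y_1^2-2z_1w_2-2rz_1^2,\end{aligned} \tag{14}$$
and the same equations with the indices exchanged. We shall use $y_k^2\le w_kz_k$ and the fact that $\Lambda f\le0$ at a maximum point of $f$.

It suffices to prove $z_1=z_2=0$. Then $y_k=0$, and the first equation at a maximum point gives $w_k=0$. Thus $\Theta=0$, and each player's only best response is $u_k=0$.

If $r\le1$, maximize $z_k$ over players and states, and suppose that the maximum is attained with $k=1$. There $2z_1\le(r^2z_2-2z_1)w_2\le0$, as required.

Now let $1<r\le3$, put $Y_k=|y_k|$, and consider the convex expression
$$V=Y_1+Y_2+\max_k(z_k+Y_k).$$
Work at a state where $V$ is largest. We may suppose that $z_2+Y_2\le z_1+Y_1$ there. Choose signs $s_k$ with $s_ky_k=Y_k$ at this state. The function $z_1+2s_1y_1+s_2y_2$ is at most $V$ everywhere and equals $V$ here. Hence (14) gives $2V\le\Phi$, where
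$$\begin{aligned}\Phi={}&r^2Y_2^2-Y_1^2-2rz_1^2-4rz_1Y_1-2rz_2Y_2-2z_1w_2-(2Y_1+Y_2)(w_1+w_2)\\&+s_1s_2\big[2(r^2z_2-z_1)Y_2+(r^2z_1-z_2)Y_1\big].\end{aligned}$$
We show that $\Phi\le0$.

*Case $s_1s_2=-1$.* We have
$$z_2Y_1\le Y_1^2+z_1Y_1,\qquad2z_1Y_2\le2z_1^2+\tfrac12Y_2^2,\qquad w_2+(2r^2+2r)z_2\ge2\sqrt{2r^2+2r}\,Y_2.$$
These give $\Phi\le\big(r^2+\tfrac12-2\sqrt{2r^2+2r}\big)Y_2^2$. The coefficient is convex in $r$ and negative at $r=1$ and $r=3$.

*Case $s_1s_2=1$.* With the entries held fixed, $\Phi$ is convex in $r$ and nonpositive at $r=0$. It remains to treat $r=3$, where
$$\Phi=9Y_2^2+12z_2Y_2-Y_1^2-6z_1^2-3z_1Y_1-2z_1Y_2-z_2Y_1-2z_1w_2-(2Y_1+Y_2)(w_1+w_2).$$
This is nonpositive if $z_2+Y_2=0$. Otherwise, note that all terms of degree zero or one in $(w_2,Y_2,z_2)$ are nonpositive. It therefore suffices to prove the inequality after multiplying this triple by any factor at least one, and we may assume $z_2+Y_2=z_1+Y_1$.

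By homogeneity, write $Y_k=1+t_k$ and $z_k=1-t_k$. Positive semidefiniteness gives $w_k\ge2Y_k-z_k=1+3t_k$. Inserting these bounds yields
$$\Phi\le-10t_1^2-6t_2^2\le0.$$
Hence $V\equiv0$. ∎

## 5. The game with many players

Theorem 4.2 includes two players with no cross weights. For many players the conclusion is reversed.

**Theorem 5.1.** *There is an absolute constant $N_0$ with the following property. Let $N\ge N_0$, let (H) hold, and let all cross weights vanish. Then there are irreducible generators $L^\lambda\to L$ on a fixed finite set such that the game has the folk property along the signals with generators $\lambda L^\lambda$. The finite set and $L$ depend only on $N$ and $\mathcal S$.*

Until the proof of the theorem, we take $B=I$ and $R^k=e_ke_k^\top$. Then $F$ is the quadratic part of the usual $N$-player Riccati system (see, for example, [4]). Let $\mathcal K\subset\mathbb X$ be the cone of positive-semidefinite tuples. The main step is the following analogue of a self-generating set in the sense of Abreu, Pearce and Stacchetti [1].

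**Proposition 5.2.** *For $N\ge N_0$, there is a nonempty finite set $\mathcal V\subset\operatorname{int}\mathcal K$ such that each $v\in\mathcal V$ satisfies*
$$v-h_vF(v)\in\operatorname{int}\operatorname{conv}\mathcal V\qquad\text{for some }h_v>0. \tag{15}$$

We obtain $\mathcal V$ by alternating the flow $\dot p=F(p)$ with convex combinations. We first record some properties of this flow, identifying matrices with quadratic forms. Define $M$ and $M_k$ by
$$\dot M=M\theta(p),\qquad\dot M_k=M_k\big(\theta(p)+\tfrac12e_ke_k^\top p_k\big),\qquad M(0)=M_k(0)=I.$$
Then $p_k(t)=p_k(0)\circ M_k(t)$, so the flow preserves $\mathcal K$ and its interior. It commutes with the group $\mathcal W$ generated by sign changes of coordinates and simultaneous permutations of players and coordinates.

For a set $\mathcal I$ of indices, call $p$ *$\mathcal I$-symmetric* if it is fixed by all sign changes and permutations outside $\mathcal I$. Averaging over that subgroup is called *averaging outside $\mathcal I$*. Let $p_k^{\mathcal I}$ be the restriction of $p_k$ to the coordinates in $\mathcal I$, and put
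$$p_0^{\mathcal I}=\sum_{k\notin\mathcal I}p_k^{\mathcal I},\qquad\tau(p)=\sum_k\operatorname{tr}p_k.$$
We call $(p_k^{\mathcal I})_{k\in\mathcal I\cup\{0\}}$ the *data on $\mathcal I$*. Averaging outside $\mathcal I$ preserves these data and $\tau$.

If $p\in\mathcal K$ is $\mathcal I$-symmetric, each $p_k$ is the direct sum of $p_k^{\mathcal I}$ and a diagonal matrix. This has two consequences.

**(a)** Along the flow, $(p_k^{\mathcal I})_{k\in\mathcal I}$ solves the $|\mathcal I|$-player equation, and $p_0^{\mathcal I}(t)=p_0^{\mathcal I}(0)\circ M(t)$. For $l\notin\mathcal I$, the entry $(p_k)_{ll}$ has derivative $-(2-\mathbf 1_{k=l})(p_l)_{ll}(p_k)_{ll}\le0$.

**(b)** If $\mathcal I\subset\mathcal I'$ and $|\mathcal I'|\le4$, the data on $\mathcal I'$ differ by $O(\tau(p)/N)$ from the data on $\mathcal I$ extended by zero. Indeed, the players outside $\mathcal I$ contribute equally to $\tau$, and so do the coordinates outside $\mathcal I$.

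For $p\in\mathcal K$, let $\mathcal R(p)$ be the set of points obtained from $p$ by finitely many applications of $\mathcal W$, convex combinations and forward flow segments. It is convex, and $p'\in\mathcal R(p)$ implies $\mathcal R(p')\subset\mathcal R(p)$.

Let $g,T,\varepsilon_0,\delta$ be positive constants with $T\ge1+g^2$ and $\delta\le1/8$. Set $\omega(x_1,x_2)=x_1^2+g^2x_2^2$. Let $\mathcal N$ be the set of $\{1,2\}$-symmetric $p\in\mathcal K$ such that, for $\mathcal I=\{1,2\}$,
$$\begin{gathered}p_1^{\mathcal I}=(x_1+mx_2)^2+\varepsilon x_1^2,\qquad g/2\le m\le2g,\qquad0\le\varepsilon\le\varepsilon_0,\\p_2^{\mathcal I}\le\delta\omega,\qquad p_0^{\mathcal I}\le\omega/16,\qquad\tau(p)\le T.\end{gathered}$$
This set is nonempty and compact. At its points, Player 1 wants $x_1$ to follow a large multiple of $x_2$. The next lemma reproduces this situation at a larger scale. Other players assist, and averaging spreads their costs over the whole population. This is the step that requires large $N$.

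**Lemma 5.3.** *The constants $g,T,\varepsilon_0,\delta,N_0$ can be chosen so that the following holds for $N\ge N_0$. For each $p\in\mathcal N$, there are $s>2$ and $\hat p\in\mathcal N$ with $s\hat p\in\mathcal R(p)$ and*
$$g/2<\hat m<2g,\qquad\hat\varepsilon<\varepsilon_0,\qquad\hat p_2^{\mathcal I}\le\delta\omega/2,\qquad\hat p_0^{\mathcal I}\le\omega/32,\qquad\tau(\hat p)<T.$$

**Proof.** We describe two operations and first compute them in the *ideal case*, where $\varepsilon=\delta=0$ and the errors in (b) are omitted. Step 3 restores these terms. In Steps 1 and 2, $g$ is large and $C$ denotes absolute constants.

We also carry an auxiliary form, called the *remainder*. It starts as $\omega$ and is copied and combined along with $p$. It is composed with $M$ during each flow. At each averaging it is restricted to the retained coordinates, and the forms of the players who leave the index set are added to it. In the ideal case it dominates $p_0^{\mathcal I}$, by (a).

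*Step 1.* Let $p[k,\pm l]$ be the image of $p$ under $\mathcal W$ in which Player $k$ has the leading form $(x_k\pm mx_l)^2$. With $\vartheta=1/(1+g)$, start from
$$\tfrac12p[1,+2]+\tfrac\vartheta2p[2,-3]+\tfrac{1-\vartheta}2p[2,-4].$$
Run the flow for time $2$, average outside $\{1,3,4\}$, and call the result $p'$.

Put $z=x_3+gx_4$, $y=z/(1+g)$ and $a=1/(2+t)$. On $\{1,2,3,4\}$, the ideal solution is $p_3=p_4=0$ and
$$\begin{aligned}p_1&=a\big(x_1+2amx_2+(1-2a)m^2y\big)^2,\\p_2&=a(x_2-my)^2+\tfrac12m^2\vartheta(1-\vartheta)(x_3-x_4)^2.\end{aligned}$$
Setting $t=2$ and $x_2=0$ gives
$$p_1'=\tfrac14(x_1+\mu z)^2,\qquad\mu=\frac{m^2}{2(1+g)}\in[g/16,\,2g].$$

The map $M=M(2)$ preserves $x_3$ and $x_4$. In the variables $(x_1,mx_2,m^2y)$ it does not depend on $m$ or $g$. For $x_2=0$ we therefore have
$$|(Mx)_1|\le C(|x_1|+g|z|),\qquad|(Mx)_2|=m|y|/2\le|z|.$$
The initial remainder is at most $\omega(x_1,x_2)+\vartheta\omega(x_2,x_3)+\omega(x_2,x_4)$. Composing with $M$ and adding the form of Player 2, we find that the remainder of $p'$ is at most
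$$C(x_1^2+g^2z^2+gx_3^2+g^2x_4^2)\le C(x_1^2+g^2z^2+g^3x_4^2). \tag{16}$$

*Step 2.* Make two copies of $p'$. Average the first outside $\{1,3\}$ and rename index $3$ as $2$. In the second, reverse the sign of $x_1$ and rename $(1,3,4)$ as $(2,1,3)$. Start the flow from the mean of the two copies. On $\{1,2,3\}$ the ideal initial data are $p_3=0$ and
$$\begin{aligned}p_1&=\tfrac18(x_1+\mu x_2)^2=\tfrac18(\xi_1+\mu\xi_2)^2,\\p_2&=\tfrac18\big(x_2-\mu(x_1+gx_3)\big)^2=\tfrac18(\xi_2-\mu\xi_1)^2,\end{aligned}$$
where
$$\xi_1=x_1+g'x_3,\qquad\xi_2=x_2-\frac{g'}{\mu}x_3,\qquad g'=\frac{g\mu^2}{1+\mu^2}=g+O(1/g).$$
By (16), the initial remainder is at most $C(g^2|\xi|^2+g^3x_3^2)$.

Since $p_3=0$, the flow in the variables $\xi$ is given by (13) with $r=0$. Direct substitution shows that its solution is
$$p_1=\chi\cos\phi\,(\xi_1\sin\phi+\xi_2\cos\phi)^2,\qquad p_2=\chi\cos\phi\,(\xi_2\sin\phi-\xi_1\cos\phi)^2,$$
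where
$$\dot\phi=\chi\sin\phi\cos^2\phi,\qquad\cot\phi(0)=\mu,\qquad\chi=\frac{(1+\mu^2)^{3/2}}{8\mu}\in[g^2/C,\,Cg^2].$$
In these variables the symmetric part of $\theta(p)$ is $-\chi\cos\phi\sin^2\phi$ times the identity. Thus $M$ preserves $x_3$ and multiplies $|\xi|$ by $\cos\phi/\cos\phi(0)$.

The angle $\phi$ increases to $\pi/2$. Stop when $\cos\phi=g^{-1/2}$, and average outside $\{1,3\}$. On $x_2=0$ we obtain
$$p_1=s(x_1+\hat mx_3)^2,\qquad s=\chi g^{-1/2}(1-g^{-1})\ge g^{3/2}/C,\qquad\hat m=g'\Big(1-\frac{\cot\phi}{\mu}\Big)=g+O(1).$$
On the same plane, $|\xi|^2\le C\omega(x_1,x_3)$ and $\xi_2^2\le Cx_3^2$. Hence the transported remainder and the form of Player 2 are both at most $Cg\,\omega(x_1,x_3)$. Finally, rename index $3$ as $2$.

We can now fix $g$ so large that, for all $m\in[g/2,2g]$, the ideal result satisfies
$$s>4,\qquad|\hat m-g|<g/4,\qquad\text{remainder}\le s\omega/64. \tag{17}$$

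*Step 3.* Apply the same operations, with the same running times, to an actual $p\in\mathcal N$. By (a), the data on the index sets solve equations that do not depend on $N$. They therefore depend continuously on $\varepsilon$, $p_2^{\mathcal I}$ and the errors in (b), uniformly in $m$. The parameters $s,\hat m,\hat\varepsilon$ are continuous functions of the final form of Player 1, since its off-diagonal entry is positive.

For small perturbations, the total trace of the data on each index set is bounded by a constant $C_g$ that depends only on $g$. By (a), each flow raises $\tau$ by at most $C_g$. Fix $T>\max(2C_g,1+g^2)$. Then $\tau<2T$ throughout, so the errors in (b) are $O(T/N)$. By (17), the conclusions about $s$, $\hat m$, $\hat p_0^{\mathcal I}$ and $\tau(\hat p)$ hold whenever $\varepsilon_0$, $\delta$ and $1/N$ are small enough. Fix such an $\varepsilon_0$.

To control $\hat\varepsilon$, note that the flow preserves the shape $p_1=\ell\ell^\top+\varepsilon e_1e_1^\top$, with
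$$\dot\ell=\theta_-^\top\ell-\tfrac12\ell_1^2\ell-\varepsilon\ell_1e_1,\qquad\dot\varepsilon=-\varepsilon^2.$$
Here $\theta_-$ is $\theta(p)$ with its first row replaced by zero. Suppose that $\delta=0$ and the errors in (b) are omitted. Then Player 1 inherits a form from only one copy in each step, so the coefficient $\varepsilon$ never increases. Thus $\hat\varepsilon\le\varepsilon_0/s\le\varepsilon_0/2$. By continuity, $\hat\varepsilon<\varepsilon_0$ for small $\delta$ and $1/N$.

The final Player 2 is Player 4 of Step 1 and Player 3 of Step 2. Up to $O(T/N)$, this player's form descends from $p_2^{\mathcal I}\le\delta\omega$. It is transported by the maps $M_k$, which for this player differ from $M$ by $O(\delta+T/N)$. Comparison with the remainder gives
$$\hat p_2^{\mathcal I}\le\big(\delta/32+C_g'(\delta^2+T/N)\big)\omega,$$
where $C_g'$ depends only on $g$. Choose $\delta$ small and then $N_0$ large. ∎

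**Lemma 5.4.** *For $p\in\mathcal N$, the set $\mathcal R(p)$ has nonempty interior in $\mathbb X$, and its closure contains $0$.*

**Proof.** The $\mathcal W$-average of $p$ is diagonal, with $(p_l)_{ll}>0$ for every $l$. By (a), its flow tends to $0$.

Let $\mathbb L$ be the linear span of $\mathcal R(p)$. The convex set $\mathcal R(p)$ has nonempty interior in $\mathbb L$, and $F(\mathcal R(p))\subset\mathbb L$. Since $F$ is polynomial, $F(\mathbb L)\subset\mathbb L$. Hence $\mathbb L$ is closed under the product
$$v*v'=F(v+v')-F(v)-F(v').$$
It is also $\mathcal W$-invariant. We show that $\mathbb L=\mathbb X$.

For $\beta\in\mathbb R^N$ and $l\ne l'$, let $[\beta]_{ll'}$ be the tuple with $k$-th matrix $\beta_k(e_le_{l'}^\top+e_{l'}e_l^\top)$. The definition of $F$ gives
$$[\beta]_{12}*[\beta']_{23}=-\big[\beta_2'\beta+\beta_2\beta'-\beta_2\beta_2'e_2\big]_{13}. \tag{18}$$
Linear combinations of sign changes isolate the $(1,2)$ entries of $p$. After division by $m$, we obtain
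$$[(1,d,d',\dots,d')]_{12}\in\mathbb L,\qquad|d|\le2\delta\le\tfrac14,\qquad(N-2)|d'|\le\tfrac18.$$

In (18), take $\beta'=(d',1,d,d',\dots,d')$. For $\beta=(1,d,d',\dots,d')$, the bracketed vector has $\ell^1$ distance from $e_1$ at most
$$|d|+d^2+(N-2)|d'|(1+|d|)<1.$$
For $\beta=(d,1,d',\dots,d')$, its distance from $e_2$ is at most $2|d|+2(N-2)|d'|<1$. Permutations that preserve $\{1,3\}$ give such a vector for every $e_k$. These $N$ vectors are linearly independent, by diagonal dominance. Therefore $\mathbb L$ contains every $[\beta]_{ll'}$.

Finally,
$$\begin{aligned}F([e_1]_{12})&=(-x_2^2,0,\dots,0),\\F([e_1+e_2]_{12})&=(-2x_1^2-x_2^2,\,-x_1^2-2x_2^2,\,0,\dots,0).\end{aligned}$$
Since $N\ge3$, the permutations of these two tuples span all diagonal tuples. ∎

**Proof of Proposition 5.2.** We first show that $\mathcal N\cap\operatorname{int}\mathcal R(p)\ne\emptyset$ for each $p\in\mathcal N$. By Lemma 5.4 and averaging, $\operatorname{int}\mathcal R(p)$ contains a $\mathcal W$-invariant point $v^\circ$. For small $t>0$, the strict margins in Lemma 5.3 show that the interior point $(1-t)s\hat p+tv^\circ$ equals $s'w$, with $s'>1$ and $w\in\mathcal N$. Since $0$ is in the closure of $\mathcal R(p)$, the point $w=w(p)$ is interior as well.

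The point $w(p)$ is interior to the convex hull of finitely many points of $\mathcal R(p)$. Each is produced by a finite list of operations that is continuous in $p$. Hence $w(p)\in\operatorname{int}\mathcal R(p')$ for all $p'\in\mathcal N$ near $p$. By compactness, there are finitely many points $w_1,\dots,w_n\in\mathcal N$ such that each $\operatorname{int}\mathcal R(w_j)$ contains one of them. Following this relation around a cycle gives a point with
$$w\in\operatorname{int}\mathcal R(w).$$
In particular, $w\in\operatorname{int}\mathcal K$.

Choose finitely many lists of operations, starting from $w$, whose results contain $w$ in the interior of their convex hull. Replace each flow segment by implicit Euler steps $v\mapsto v'$ of small size $h$, defined by
$$v'-hF(v')=(1-h^2)v+h^2w. \tag{19}$$
As the steps shrink, these points converge uniformly to the flow segments, which lie in a compact subset of $\operatorname{int}\mathcal K$. For small steps, all the points are therefore in $\operatorname{int}\mathcal K$, and $w$ is still interior to the convex hull of the results.

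Let $\mathcal V$ consist of the $\mathcal W$-orbits of $w$ and of all the points $v'$. By induction, every intermediate point lies in $\operatorname{conv}\mathcal V$. Thus $w$ and the right-hand sides of (19) are interior to $\operatorname{conv}\mathcal V$. This proves (15) at each $v'$. At $w$ it holds for small $h_w$, and it extends to $\mathcal V$ by symmetry. ∎

**Proof of Theorem 5.1.** Condition (15) is open in the positions of the points, so we may assume that $\theta(v)$ is invertible for every $v\in\mathcal V$. Write $v-h_vF(v)$ as a convex combination of all points of $\mathcal V$ with positive weights. Dividing the weights by $h_v$ gives rates $L^0_{vv'}>0$ such that
$$F(v)+\sum_{v'\ne v}L^0_{vv'}(v'-v)=0.$$

We claim that $p(v)=v$ is self-sustaining for $L^0$. For $\Sigma(v)=\sum_kv_k>0$, summing the last equation over the players gives
$$L^0\Sigma+\Sigma\theta+\theta^\top\Sigma=-\theta^\top\theta<0.$$
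The differences $v'-v$ span $\mathbb X$, so $\Gamma(v)>0$ and Lemma 3.4 gives (11). This proves the claim.

Now return to the given game. Take $\mathcal V^{\mathcal S}$ as the signal space, and let $L$ move its components independently according to $L^0$. For $j=(j_i)_{i\in\mathcal S}$, let $p(i,j)$ be the image of $j_i$ under the linear map that undoes the normalization of regime $i$. Each $p(i,\cdot)$ is self-sustaining for $L$.

We solve (9) with $p^\lambda=p$ by adjusting the rates. Since the vectors $v-j_i$, $v\in\mathcal V$, span $\mathbb X$, the term $\lambda^{-1}E$ at $(i,j)$ can be cancelled by changing, by $O(1/\lambda)$, the rates at which the $i$-th component jumps from $j$. These rates enter no other equation, because $p(i',\cdot)$ does not depend on the $i$-th component when $i'\ne i$. They remain positive for large $\lambda$. The adjusted rates are functions of $j$ alone, so they define a signal independent of $\alpha$. Theorem 3.5 applies. ∎

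## 6. Examples

In both examples $\alpha$ has one state, $A=0$, $B=I$, and $S^k,b,q^k,\rho^k$ vanish.

**Example 6.1.** Let $Q^k=-3I$. Without a signal there is no equilibrium, for any weights satisfying (H). Indeed, suppose that $\Theta$ satisfies (4) and (5). Choose $x\ne0$ annihilated by the last $N-1$ rows of $\Theta$, and write $\Theta x=we_1$. Evaluating (4) at $x$ for $k=1$ gives $-r_{11}w^2-3|x|^2=0$, which is impossible.

Now let $N=2$, $R^1=\operatorname{diag}(1,6)$ and $R^2=\operatorname{diag}(6,1)$, and let $\gamma\in\{-1,1\}$ change sign at rate $3/2$. Then
$$u_1=-(X_1+\gamma X_2),\qquad u_2=-(X_2+\gamma X_1)$$
is an equilibrium. By (13), the CAREs hold with $P_1=P_2=\begin{pmatrix}1&\gamma\\\gamma&1\end{pmatrix}$. For $\Sigma=\begin{pmatrix}2&-\gamma\\-\gamma&2\end{pmatrix}$, the left-hand side of (3) equals $-\Sigma$, so the feedback is a stabilizer.

**Example 6.2.** Let $N\ge N_0$ and
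$$J_k=\mathbb E\int_0^\infty\big(|X|^2+u_k^2\big)dt.$$
Here every deviation with finite cost is admissible, so the constraint $X\in L^2$ plays no part in sustaining the equilibria.

Without a signal, $u=-X$ is an equilibrium, with $P_k=\frac12(I+e_ke_k^\top)$ and total cost $\frac{N+1}2|x|^2$. The cooperative minimum of the total cost is $\sqrt N|x|^2$, attained by $u=-\sqrt NX$. By Theorem 5.1, a suitable signal yields equilibria whose total cost from a given $x$ is arbitrarily close to this minimum.

The same gains with $\nu=0$ also form equilibria, by Proposition 2.2. Their costs are $\lambda\langle p_kx,x\rangle$ with $p_k>0$, and so tend to infinity for every player when $x\neq0$. The same signals thus support both nearly efficient and arbitrarily costly play.
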